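# A Phase Transition in Content Caching and Recommendation with Age of Information over Nested Categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahani and Yuan formulated the joint optimization of caching, recommendation, and age of information (AoI). They showed that it is tractable for one time slot when contents of equal size fall into categories. We study whether categories still help once contents age. The catalogue is a tree of nested categories, and a cached content is accepted with probability equal to its similarity to the request times a fixed function $g$ of its AoI. If $\sum_a g(a)<\infty$, we give a polynomial-time approximation scheme for the traffic served by the cache, for any fixed list length and sizes given in unary. If $g(a)=(1+a)^{-\gamma}$ with $0<\gamma<1$, beating the ratio $1-1/e$ by any constant is NP-hard, even with unit sizes, one recommendation, and unlimited storage. In that setting the same ratio is attainable for arbitrary catalogues. Hence the approximation threshold jumps from $1-1/e$ to $1$ as $\gamma$ crosses one. The case $\gamma=1$ is left open.

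**Index Terms:** Age of information, approximability, caching, content recommendation, scheduling.

## 1 Introduction

An edge cache can answer a request with an older version of the requested content, or with a related content. Both options save backhaul traffic, and both lower the chance that the user is satisfied. Ahani and Yuan [1] combined them in the cache optimization problem with recommendation and AoI (COPRA). They proved that COPRA is NP-hard, and that it becomes polynomial for one slot and uniform size if the contents form categories.

Both proofs concern a single slot, so AoI takes no part in either. For arbitrary relations between contents, a single slot already contains maximum coverage, where no ratio above $1-1/e$ is possible unless P = NP [2]. Guarantees close to optimality must therefore come from structure, and the usual structure of a catalogue is a hierarchy of categories. The question is whether that structure remains useful over many slots.

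We show that the answer is governed by the tail of the function $g$ that describes how acceptance falls with age. Our contributions are as follows.

- We prove that slow decay removes the benefit of categories. For a class of functions that includes $(1+a)^{-\gamma}$ for every $0<\gamma<1$, it is NP-hard to approximate the traffic served by the cache within $1-1/e+\varepsilon$. This holds for trees of constant depth, unit sizes, one recommendation, and unlimited storage, and it is tight in that setting (Theorem 1).
- We consider users who instead apply an age deadline that depends on the smallest common category. Here it is NP-hard to distinguish a hit ratio of $1-\varepsilon$ from one of $1-1/e+\varepsilon$. This gives hardness for the total cost of [1] on nested categories (Theorem 2).
- For every summable $g$, we give a polynomial-time approximation scheme (PTAS) for the served traffic. It allows any tree, horizon, and capacities, with a fixed list length and sizes in unary. With fixed positive unit costs, it is also a PTAS for the total cost whenever $g$ tends to zero (Theorem 3).

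## 2 Related Work

Sermpezis et al. [3] studied soft cache hits, in which a related content replaces a missing one, and obtained the ratio $1-1/e$ for a single cache. Further guarantees and hardness results for static placement with recommendation appear in [4], [5]. Cache updating under AoI, without recommendation, is studied in [6], [7]. The closest work is [1]. Its Lagrangian algorithm computes a bound for each instance, but has no worst-case guarantee.

A category together with a time interval can be drawn as a rectangle. Covering points by given rectangles is APX-hard, both as set cover and as maximum coverage [8], [9], [10]. Hardness for given rectangles does not transfer directly to our problem. A schedule may download any content in any slot, and a copy gains value as it moves closer to a request. For summable $g$, this freedom is what yields a PTAS. Section 4.3 shows how to neutralize it when $g$ decays slowly.

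We use several known tools. The windows of Section 4.2 are modeled on the rectangles of Pach and Tardos [11], and the random partition used there is Feige's [2]. Lemma 1 combines Lindsey's bound for the inner product with the dense model theorem of Green and Tao, proved as in [12], [13]. The algorithm uses shifting [14] and dynamic programming (DP) of the kind used for facility location on trees [15].

## 3 System Scenario and Problem Formulation

### 3.1 System Scenario

There are $T$ slots and a set $\mathcal I$ of items. Item $i$ has a positive integer size $s_i$ and receives $h_{ti}$ requests in slot $t$. The cache starts empty. In each slot, a *schedule* downloads items of total size at most $L$ and stores items of total size at most $S$. A stored item must be downloaded in that slot or stored in the preceding one. Its AoI is the number of slots since its latest download.

The items are the leaves of a rooted tree, whose nodes are the *categories*. Node $v$ has a similarity $\sigma_v\in[0,1]$. Similarities do not decrease from the root to a leaf, and they equal one at the leaves. Denote by $i\wedge j$ the lowest common ancestor of $i$ and $j$. A request for $i$ accepts item $j$ at AoI $a$ with probability
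$$p_{ija}=\sigma_{i\wedge j}\,g(a).\tag{1}$$
The *decay function* $g$ is fixed, nonnegative, and nonincreasing, with $g(0)=1$. We assume that $g(a)$ can be computed to any fixed relative accuracy in time polynomial in $a$.

### 3.2 Cost Model

A request is offered the at most $N$ stored items with the largest values of (1). It is a hit with probability $q_{ti}=1-\prod(1-p_{ija})$, where the product runs over this list. The requested volume and the *hit volume* are
$$H=\sum_{t,i}s_ih_{ti},\qquad U=\sum_{t,i}s_ih_{ti}q_{ti}.$$
Let $D$ be the downloaded volume, and let $c_s>c_b>0$ be the unit costs of delivery from the server and from the cache. The *total cost* is
$$c_bU+c_s(H-U)+(c_s-c_b)D=c_sH-(c_s-c_b)(U-D).\tag{2}$$

Here a stored copy of the requested item is one candidate for the list. In [1] such a copy is always used. This corresponds to setting $q_{ti}=g(a)$ whenever $i$ is stored with AoI $a$, which we call the *own-copy rule*. Our hardness results and the PTAS hold under either rule.

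### 3.3 Problem Formulation

COPRA-TREE($g$) asks for a schedule that maximizes $U$. We call $g$ *summable* if $\sum_a g(a)<\infty$. We call it *slow* if there are $\gamma\in(0,1)$ and a positive integer $\rho$ such that
$$(1+a)^\gamma g(a)\text{ is nondecreasing},\qquad g(a^\rho)\le g(a)/2\ \text{ for all }a\ge2.\tag{3}$$
The function $(1+a)^{-\gamma}$ is slow for $0<\gamma<1$ and summable for $\gamma>1$. We write $[n]=\{1,\dots,n\}$ and $s_+=\max(s,0)$.

## 4 Complexity Analysis

We first prove hardness for an auxiliary covering problem. We then turn its instances into items and slots.

### 4.1 Preliminaries

A label cover instance is a biregular bipartite graph with sides $V,V'$ and a map $\pi_e:[R]\to[R]$ for each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. We use the following consequence of the PCP theorem and parallel repetition [16], [17], in the regular form of [2]. For every $\delta>0$ there are a constant $R$ and a polynomial reduction from 3-SAT with two properties:

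- For a satisfiable formula, some labeling satisfies all edges.
- For an unsatisfiable formula, no labeling satisfies more than a fraction $\delta$ of the edges.

In the first case we may assume that each label is used on exactly $|V|/R$ vertices of $V$. To arrange this, take $R$ disjoint copies of the instance, with the labels of $V$ shifted cyclically from one copy to the next.

For a prime $p$, let $\Omega_{p,d}=\mathbb F_p^d\times\mathbb F_p$. For $x=(\xi,\alpha)$ and $y=(\xi',\alpha')$, put
$$G(x,y)=\alpha+\alpha'+\langle\xi,\xi'\rangle,\qquad \nu_s=p\cdot\mathbf 1[G=s].$$
Each value of $G$ occurs equally often in every row and every column. A *test* is a function $A(x)B(y)$, where $A$ and $B$ take values in $[-1,1]$. Expectations in the next lemma are uniform.

**Lemma 1.** *(a) Every test $\psi$ satisfies $|\mathbb E(\nu_s-1)\psi|\le p^{1-d/2}$.*

*(b) Fix $p$ and $\eta>0$, and let $d$ be large enough. For every $f$ with $0\le f\le\nu_0$, there is a function $\varphi$ with values in $[0,1]$ such that $|\mathbb E(f-\varphi)\psi|\le\eta$ for every test $\psi$.*

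*Proof.* (a) Let $\chi$ be a nontrivial additive character. Then $\nu_s-1=\sum_{c\ne0}\chi(c(G-s))$. The matrix with entries $\chi(c\langle\xi,\xi'\rangle)$ has orthogonal rows and norm $p^{d/2}$. The factors that depend on $\alpha$ and $\alpha'$ can be absorbed into $A$ and $B$. Thus each term contributes at most $p^{-d/2}$.

(b) The convex hull $\mathcal K$ of the tests is closed under negation and pointwise products. By the minimax theorem,
$$\min_\varphi\max_{\psi\in\mathcal K}\mathbb E(f-\varphi)\psi=\max_{\psi\in\mathcal K}\big(\mathbb Ef\psi-\mathbb E\psi_+\big)\le\max_{\psi\in\mathcal K}\mathbb E(\nu_0-1)\psi_+ .$$
Take a polynomial $P$ within $\eta/4$ of $s_+$ on $[-1,1]$, and let $\|P\|$ be the sum of the absolute values of its coefficients. We have $\mathbb E|\nu_0-1|\le2$, and all powers of $\psi$ lie in $\mathcal K$. By (a), the right side is at most $\eta/2+\|P\|p^{1-d/2}$, which is at most $\eta$ for large $d$. ∎

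### 4.2 Window Coverage

For a point $(x,y)\in\Omega^n\times\Omega^n$, its *window at level $m$* is the set of points that agree with it on $x_1,\dots,x_m$ and on $y_m,\dots,y_n$.

**Lemma 2.** *For every $\varepsilon\in(0,1/2)$ there are a constant $n$ and a polynomial reduction that maps a 3-SAT formula to a set $\Omega$, an integer $J$, and a rational distribution $\mu$ on $\Omega^n\times\Omega^n$, such that:*

1. *Every window has measure at most $1/(nJ)$.*
2. *If the formula is satisfiable, there are $J$ points whose windows cover the support of $\mu$.*
3. *Otherwise, for every $\beta\ge0$, any $\beta nJ$ windows cover measure at most $1-e^{-\beta}+\varepsilon(1+\beta)$.*

*Proof.* **Parameters.** Let $\beta_0=\ln(1/\varepsilon)$. Choose $k\ge2$ such that $(1-1/k)^{k\beta+1}\ge e^{-\beta}-\varepsilon/3$ for $\beta\in[0,\beta_0]$. Put
$$Q=9k^2(k\beta_0+1)/\varepsilon,\qquad \delta=\varepsilon/(9k^2Q^2).$$
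Take the label cover instance for this $\delta$, and let $n=kR$. Choose a prime $r>1+k/\varepsilon$ and put $\eta=\varepsilon/(6nr^n)$. Choose $d$ so that both parts of Lemma 1 hold for $\Omega_{r,d}$ with error $\eta$. Finally, choose a prime $p=O(|V|)$ with $p\ge\max(|V|,9k^2R^2n/\varepsilon)$, and regard $V$ as a subset of $\mathbb F_p$.

Let $\Omega=\Omega_{p,4}\times\Omega_{r,d}$. We call the two components of a symbol its *name part* and its *mark part*. The *name* of a pair of symbols is the value of $G$ on their name parts. The pair is *active* if $G$ is zero on their mark parts. A window at level $m$ inherits both notions from $(x_m,y_m)$.

**The distribution.** Choose $v\in V'$ uniformly, and choose $k$ independent uniform edges at $v$. Denote their other endpoints by $u_1,\dots,u_k$ and their maps by $\pi_1,\dots,\pi_k$. Choose a uniform function $\zeta:[R]\to[k]$. Identify $(i,a)\in[k]\times[R]$ with level $m=(i-1)R+a$, and put
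$$b_m=\mathbf 1[\zeta(\pi_i(a))=i].$$
Independently for each $m=(i,a)$, choose $(x_m,y_m)$ uniformly among the pairs that have name $u_i$ and are active exactly when $b_m=1$.

Given the edges and $\zeta$, each single symbol is uniform. Hence an active window with name in $V$ has measure
$$\frac{pr}{k|V||\Omega|^{n+1}}=\frac1{nJ},\qquad\text{where }J=\frac{|V||\Omega|^{n+1}}{Rpr}.$$
An inactive window has at most $(k-1)/(r-1)\le\varepsilon$ times this measure. Windows with names outside $V$ have measure zero. This proves property 1.

**Satisfiable formulas.** Let $\ell$ be a balanced satisfying labeling. Call a window at level $(i,a)$ *good* if it is active and its name $u\in V$ has $\ell(u)=a$. Every point of the support lies in a good window: take $i=\zeta(\ell(v))$ and $a=\ell(u_i)$.

Form a graph with layers $0,\dots,n$, each a copy of $\Omega^n$. A good window at level $m$ is an arc from $(x_{<m},y_{\ge m})$ to $(x_{\le m},y_{>m})$. Between consecutive layers, this graph is regular of degree $|V||\Omega|/(Rpr)$. Its arcs therefore split into $J$ paths from layer $0$ to layer $n$. Each path consists of the $n$ windows of one point. This proves property 2.

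**Unsatisfiable formulas.** Property 3 is trivial for $\beta>\beta_0$, so assume $\beta\le\beta_0$. The chosen inactive windows cover at most $\varepsilon\beta$. Let $F_m$ indicate that the window at level $m$ is chosen and active. It suffices to prove
$$\Pr[F_1=\dots=F_n=0]\ge e^{-\beta}-\varepsilon.\tag{4}$$

*Step 1: removing the marks.* Let $\nu^{(m)}$ be $r$ times the indicator that $(x_m,y_m)$ is active. Regard $\nu^{(m)}F_m$ as a function of the two mark parts at level $m$. Apply Lemma 1(b) to it, separately for each value of the other coordinates of the window. This gives a function $\varphi_m\in[0,1]$ of the window at level $m$.

Given the edges, $\zeta$, and all name parts, the probability in (4) equals
$$\mathbb E\prod_{m:\,b_m=1}\nu^{(m)}(1-F_m)\prod_{m:\,b_m=0}\frac{r-\nu^{(m)}}{r-1},$$
where the mark parts are now uniform and independent. Replace the factors one at a time, by $1-\varphi_m$ if $b_m=1$ and by $1$ otherwise. Every factor lies in $[0,r]$, and every factor except the $m$th depends on at most one of $x_m,y_m$. By Lemma 1, each replacement changes the expectation by at most $2\eta r^{n-1}$. The total change is at most $\varepsilon/3$.

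From now on the mark parts remain uniform and independent. Form a random set $\Lambda$ by including each level $m$ independently with probability $\varphi_m$. We have shown that
$$\Pr[F_1=\dots=F_n=0]\ge\Pr[b_m=0\text{ for all }m\in\Lambda]-\varepsilon/3.\tag{5}$$
Given the edges, $\Lambda$ is independent of $\zeta$. Also $\mathbb E\varphi_m\le\mathbb E\nu^{(m)}F_m+\eta=k\,\mu(F_m=1)+\eta$. Therefore
$$\mathbb E|\Lambda|\le k\beta+1.\tag{6}$$

*Step 2: collisions are rare.* Indices $i<i'$ *collide* if $\Lambda$ contains levels $(i,a)$ and $(i',a')$ with $\pi_i(a)=\pi_{i'}(a')$. Fix $i<i'$ and put $c=iR$. Write $X_l,Y_l$ for the name parts of $x_l,y_l$. Let $\Theta$ consist of $X_{\le c}$, $Y_{>c}$, and all mark parts. Then $\Theta$ is uniform and independent of the edges.

For $m=(i,a)$, let $\psi_m(\Theta,u)$ be the average of $\varphi_m$ when $Y_m$ is uniform subject to $G(X_m,Y_m)=u$, and $Y_{m+1},\dots,Y_c$ are uniform and independent. For $m'=(i',a')$, define $\psi_{m'}(\Theta,u)$ symmetrically. That is, $X_{m'}$ is uniform subject to name $u$, and $X_{c+1},\dots,X_{m'-1}$ are uniform and independent.

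The coordinates read by $\varphi_m$ keep their joint law under this averaging. Hence $\mathbb E\psi_m(\Theta,u_i)=\mathbb E\varphi_m$, and likewise for $m'$. Let $\mathcal E$ be the event that both $\sum_a\psi_{(i,a)}(\Theta,u_i)$ and $\sum_{a'}\psi_{(i',a')}(\Theta,u_{i'})$ are at most $Q$. By (6) and Markov's inequality, $\mathcal E$ fails with probability at most $(k\beta_0+1)/Q$.

Fix the edges and consider $\mathbf 1_{\mathcal E}\varphi_m\varphi_{m'}$. For $m<l<m'$, this is a test in $(X_l,Y_l)$ once the other coordinates are fixed. By Lemma 1(a), making $X_l$ and $Y_l$ independent changes its expectation by at most $1/p$. After doing so for every such $l$, the functions $\varphi_m$ and $\varphi_{m'}$ are independent given $\Theta$. Thus, given the edges,
$$\mathbb E\,\mathbf 1_{\mathcal E}\varphi_m\varphi_{m'}\le\mathbb E\,\mathbf 1_{\mathcal E}\,\psi_m(\Theta,u_i)\,\psi_{m'}(\Theta,u_{i'})+n/p.\tag{7}$$

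For fixed $\Theta$, define a random labeling as follows. Give $u\in V$ label $a$ with probability at least $\psi_{(i,a)}(\Theta,u)/Q$ whenever these numbers sum to at most one, and an arbitrary label otherwise. For $v\in V'$, choose a random edge at $v$, draw a label for its other endpoint in the same way using $i'$, and project it to $v$. This labeling satisfies at most a fraction $\delta$ of the edges in expectation. Hence
$$\mathbb E\,\mathbf 1_{\mathcal E}\sum_{\pi_i(a)=\pi_{i'}(a')}\psi_{(i,a)}(\Theta,u_i)\,\psi_{(i',a')}(\Theta,u_{i'})\le Q^2\delta .$$
Together with (7), this bounds the probability that some pair of indices collides by
$$k^2\Big(\frac{k\beta_0+1}{Q}+Q^2\delta+\frac{R^2n}{p}\Big)\le\frac\varepsilon3 .$$

*Step 3: the random partition.* Suppose that no pair collides. The event on the right of (5) then forbids one value of $\zeta$ at each of at most $|\Lambda|$ arguments. Its conditional probability is at least $(1-1/k)^{|\Lambda|}$. By (5), (6), and Jensen's inequality, the left side of (4) is at least $(1-1/k)^{k\beta+1}-2\varepsilon/3\ge e^{-\beta}-\varepsilon$. ∎

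### 4.3 From Windows to Items and Slots

Fix a slow $g$, with $\gamma$ as in (3), and take an instance from Lemma 2. We encode $x$ in the item and $y$ in the slot. The difficulty is that a schedule can delay a download to make it fresher. We therefore spread the requests of each window over $K$ scales of age, and use similarity to give all scales the same value. A delay then helps significantly on only a few scales. Since $\gamma<1$, the gain on each of them is bounded independently of $K$.

Choose an integer $C\ge4$, and then an integer $K$, such that
$$\Big(1+\frac1{C-2}\Big)\Big(\frac C{C-2}+\frac{3C(1+\log_2C)}{(1-\gamma)K}\Big)\le1+\varepsilon.\tag{8}$$
Starting with $B_1=1$, define for $m\in[n]$
$$\lambda_{m,\kappa}=2^\kappa C B_m^{\lceil1/(1-\gamma)\rceil}\quad(0\le\kappa\le K),\qquad B_{m+1}=3Z_mC^K|\Omega|B_m,$$
where the integer $Z_m$ satisfies
$$Z_m\ge n\lambda_{m,K}/\varepsilon,\qquad g(Z_mB_m)\le\varepsilon\,g(\lambda_{m,K}B_m).\tag{9}$$
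By (3), a constant power of $\lambda_{m,K}B_m$ serves as $Z_m$. Since $n$, $C$, and $K$ are constants, all these numbers are polynomially bounded.

**Slots.** The slots are $0,\dots,B_{n+1}-1$, written in mixed radix. Level $m$ contributes a digit $z'_m\in\{0,\dots,3Z_m-1\}$ of place value $B_m$. Directly above it is a digit $(w'_m,y_m)\in[C]^K\times\Omega$. An *$m$-unit* is an aligned interval of $B_m$ slots. An *$m$-frame* is an aligned interval of $3Z_m$ such units.

**Items.** An item has unit size and is a string. For $m=1,\dots,n$ in turn, the string lists a symbol $(x_m,z_m)\in\Omega\times\{Z_m,\dots,2Z_m-1\}$, followed by the $K$ symbols of a word $w_m\in[C]^K$. The categories are the prefixes. A prefix that ends $\kappa\in\{0,\dots,K\}$ symbols after $(x_m,z_m)$ has *type* $(m,\kappa)$ and similarity
$$\sigma_{m,\kappa}=\frac{v_0}{g(\lambda_{m,\kappa}B_m-1)},\qquad v_0=g(\lambda_{n,K}B_n-1).$$
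The root has similarity zero. These values are nondecreasing with depth and equal one at the leaves.

**Requests.** Draw $(x,y)$ from $\mu$. Independently, and for each $m$ separately:

1. Draw $z_m$, $w'_m$, and a scale $\kappa_m\in[K]$ uniformly and independently.
2. Draw an integer offset $o_m$ uniformly from $[(1-1/C)\lambda_{m,\kappa_m},\,\lambda_{m,\kappa_m})$, and put $z'_m=z_m+o_m$.
3. Let $w_m$ agree with $w'_m$ in its first $\kappa_m$ symbols, and draw its other symbols uniformly.

This specifies a random item and a random slot.

**Cells.** An *$m$-cell* is a pair consisting of a category of type $(m,0)$ and an $m$-frame. The $m$-cell of a request is specified by its window at level $m$ together with the *tag*
$$\theta_m=\big((z_l,w_l)_{l<m},\ (z_m,w'_m),\ (z'_l,w'_l)_{l>m}\big).$$
Let $\mathcal A=\prod_l\big(\{Z_l,\dots,2Z_l-1\}\times[C]^K\big)$ and $J'=J|\mathcal A|$. Each value of $\theta_m$ has probability at most $1/|\mathcal A|$. By Lemma 2, each cell has probability at most $1/(nJ')$.

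A *download* is a pair $(j,\tau)$ of an item and an integer. Its *value* for request $(i,t)$ is $\sigma_{i\wedge j}\,g(t-\tau)/v_0$ if $\tau\le t$, and zero otherwise. The value of a set of downloads is the expectation, over requests, of the largest individual value.

**Lemma 3.** *If the formula is satisfiable, some $J'$ downloads give value at least one to a random request with probability at least $1-\varepsilon$.*

*Proof.* Take each of the $J$ points $(x,y)$ from Lemma 2, and each $(z_l,w_l)_{l\le n}\in\mathcal A$. Download the item with these symbols in the slot whose digits are $z'_l=z_l$, $w'_l=w_l$, and $y_l$.

By (9), a request has $z'_l<2Z_l$ for all $l$ with probability at least $1-\varepsilon$. Such a request shares a window, say at level $m$, with one of the $J$ points, and its tag $\theta_m$ lies in $\mathcal A$. Consider the download indexed by that point and that tag. It shares a category of type $(m,\kappa_m)$ with the request. It lies in the same $m$-frame, exactly $o_m\ge1$ units earlier. Its age is therefore between $1$ and $\lambda_{m,\kappa_m}B_m-1$, so its value is at least one. ∎

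**Lemma 4.** *If the formula is unsatisfiable, any $\beta J'$ downloads have value at most $1-e^{-\beta}+2\varepsilon(1+\beta)$.*

*Proof.* Call a request *touched* if it shares a cell with a download. The downloads occupy at most $\beta nJ'$ cells. Condition on all random choices except $(x,y)$, which fixes the tags. The touched requests then correspond to a union of windows, and the expected number of these windows is at most $\beta nJ'/|\mathcal A|=\beta nJ$. Lemma 2 and concavity give
$$\Pr[\text{touched}]\le1-e^{-\beta}+\varepsilon(1+\beta).\tag{10}$$

Suppose that $i\wedge j$ has type $(m,\cdot)$. Every request comes at least $Z_mB_m$ slots after the start of its $m$-frame. By (9), a download of $j$ before that frame has value at most $\varepsilon$. Hence a value above $\varepsilon$ requires a common $m$-cell.

It remains to bound values above one. Fix a download $(j,\tau)$ and a level $m$, and condition on the request lying in the $m$-cell of this download. The conditioning does not affect $\kappa_m$, $o_m$, or the freely drawn symbols of $w_m$. Let $\ell$ be the length of the common prefix of $w_m$ and the corresponding word of $j$. Put $W=\sigma_{m,\ell}\,g(t-\tau)/v_0$, with $W=0$ if $t<\tau$. This is the value of the download whenever $i\wedge j$ has type $(m,\cdot)$. We claim that
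$$\mathbb E(W-1)_+\le\varepsilon.\tag{11}$$

Drop the index $m$ and write $\lambda=\lambda_\kappa$. Define
$$X=(\ell-\kappa)_+,\qquad Y=\max\Big\{1,\Big(\frac{\lambda B}{1+t-\tau}\Big)^\gamma\Big\},$$
with $Y=1$ if $t<\tau$. By (3), $\max(W,1)\le2^XY$. Given $\kappa$ and $t$, we have $\Pr[X\ge s]\le C^{-s}$ for every integer $s\ge1$. So the conditional mean of $2^X$ is at most $1+1/(C-2)$.

Let the download lie in unit $z+\Delta$ of the frame. If $o<\Delta$, then $t<\tau$. If $o\ge\Delta+2$, then $1+t-\tau\ge(o-\Delta-1)B$. There are three cases for the scale.

- If $\lambda\le\Delta$, then $Y=1$.
- If $\lambda\ge C(\Delta+1)$, then $o-\Delta-1\ge(1-2/C)\lambda$, so $Y\le C/(C-2)$.
- At most $1+\log_2C$ scales remain. Within one of them, each offset has probability $C/\lambda$. Treating $o=\Delta$ and $o=\Delta+1$ separately, and using $\lambda^{1-\gamma}\ge B$, we obtain
$$\mathbb E[Y\mid\kappa]\le1+\frac C\lambda\Big(2(\lambda B)^\gamma+\sum_{s=1}^{\lambda}(\lambda/s)^\gamma\Big)\le1+\frac{3C}{1-\gamma}.$$

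Averaging over the $K$ scales and using (8) gives $\mathbb E\,2^XY\le1+\varepsilon$. This proves (11).

The largest value for a request is at most $\varepsilon+\mathbf 1[\text{touched}]$, plus the sum of $(W-1)_+$ over all downloads and all cells that they share with the request. By (11), this sum has expectation at most $\beta J'\cdot n\cdot\varepsilon/(nJ')=\varepsilon\beta$. The lemma now follows from (10). ∎

### 4.4 Hardness Results

**Theorem 1.** *Let $g$ be slow and $\varepsilon>0$. It is NP-hard to approximate COPRA-TREE($g$) within $1-1/e+\varepsilon$. This holds for unit sizes, $N=1$, unlimited storage, and a tree whose depth depends only on $g$ and $\varepsilon$.*

*Proof.* Take $M=\lceil B_{n+1}/\varepsilon\rceil$ replicas of the construction, with disjoint items and a common root of similarity zero. Delay the replicas by $0,1,\dots,M-1$ slots, respectively. The horizon is $T=B_{n+1}+M-1\le(1+\varepsilon)M$. Let $h_{ti}$ be the request probabilities multiplied by a common denominator. Put $L=J'$ and $S=|\mathcal I|$.

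Nothing needs to be evicted, and refreshing an item never lowers its acceptance. Hence the best $U/(v_0H)$ for a given set of downloads is its average value over the replicas.

If the formula is satisfiable, use Lemma 3 in every replica. Each of the $J'$ downloads falls into a given slot in at most one replica. The schedule is therefore feasible, and $U\ge(1-\varepsilon)v_0H$.

Otherwise, note that a feasible schedule makes at most $LT\le(1+\varepsilon)MJ'$ downloads. Lemma 4 and concavity give
$$U\le\big(1-e^{-1-\varepsilon}+2\varepsilon(2+\varepsilon)\big)v_0H\le(1-1/e+6\varepsilon)v_0H.$$
Replace the similarities by monotone rational approximations with relative error at most $\varepsilon$. This changes every $U$ by a factor within $1\pm\varepsilon$. Rescaling $\varepsilon$ proves the theorem.

Under the own-copy rule, give every item a twin that has similarity one to it and receives no requests. In Lemma 3, download the twins. The upper bound on $U$ is unaffected. ∎

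The hit ratio $U/H$ in these instances tends to zero as they grow. This is unavoidable under (1), because Section 5 approximates the hit ratio within an additive $\varepsilon$ whenever $g$ tends to zero.

The gap becomes absolute when users apply deadlines. In the *deadline model*, each category $v$ has an integer $A_v\ge-1$, nondecreasing with depth, and (1) is replaced by $p_{ija}=\mathbf 1[a\le A_{i\wedge j}]$. This is the model of [1] with a constant AoI cost up to each item's age limit.

**Theorem 2.** *Consider the deadline model with unit sizes, $N=1$, and unlimited storage. For every $\varepsilon>0$, it is NP-hard to distinguish $\max U\ge(1-\varepsilon)H$ from $\max U\le(1-1/e+\varepsilon)H$, even on trees of constant depth. For fixed $c_s>c_b>0$, it is NP-hard to approximate the total cost within $1+(c_s/c_b-1)/e-\varepsilon$.*

*Proof.* Use the instance of Theorem 1 for $g(a)=(1+a)^{-1/2}$. Give each category of type $(m,\kappa)$ the deadline $\lambda_{m,\kappa}B_m-1$, and give the root the deadline $-1$. The downloads in Lemma 3 meet these deadlines. Conversely, a deadline at level $m$ is less than $Z_mB_m$, so every hit is a touched request. Applying (10) in place of Lemma 4 gives the first claim.

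Now scale the request counts so that $LT\le\varepsilon H$. By (2), the optimal cost is at most $(c_b+2\varepsilon(c_s-c_b))H$ in the first case. It is at least $(c_b+(1/e-\varepsilon)(c_s-c_b))H$ in the second. Rescaling $\varepsilon$ gives the second claim. ∎

## 5 Algorithm Design

In this section $N$ is fixed and sizes are given in unary. The tree, $T$, $S$, and $L$ are arbitrary. Denote by $U^*$ the maximum hit volume.

### 5.1 Decomposition

**Lemma 5.** *Take any schedule, and evict each item as soon as its AoI exceeds $A$. This lowers $U$ by at most*
$$N\min\Big\{U^*\sum_{a>A}g(a),\ \ Hg(A)\Big\}.$$

*Proof.* Let $X_t^a$ be the set of items stored in slot $t$ with AoI $a$. Put $m_{ti}^a=\max_{j\in X_t^a}\sigma_{i\wedge j}$, with the empty maximum equal to zero. Removing entries from a list lowers the hit probability by at most the sum of their acceptance probabilities. Thus, under either rule, $q_{ti}$ falls by at most $Ng(A)$, and also by at most $N\sum_{a>A}g(a)m_{ti}^a$.

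Fix $a$. The items of $X_t^a$ were downloaded together in slot $t-a$, and they are stored together in slot $t$. It is therefore feasible to download and store exactly $X_t^a$ in every slot $t$. In that schedule all copies have AoI zero, so $\sum_{t,i}s_ih_{ti}m_{ti}^a\le U^*$. Summing over $a>A$ completes the proof. ∎

Next, cut the horizon into blocks of $B$ slots at a uniformly random offset, and empty the cache at every cut. Suppose that all ages are at most $A$. Then the cache contents change only in the first $A$ slots after a cut. Some offset therefore loses at most a fraction $A/B$ of $U$. Neither operation adds a download, and the resulting blocks can be optimized independently.

### 5.2 The Subproblem of One Block

**Lemma 6.** *Fix $A$, $B$, and $N$, and let $g(0),\dots,g(A)$ be rational. Consider the schedules on at most $B$ slots that start with an empty cache and use ages at most $A$. Both $U$ and $U-D$ can be maximized over these schedules in polynomial time.*

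*Proof.* Make the tree binary by removing nodes with one child and splitting larger nodes into nodes of the same similarity. The *history* of an item gives its AoI or its absence in each slot. There are at most $(A+2)^B$ valid histories. For a node $v$ we use two records.

- The *inner record* $I$ gives, for each slot, the stored volume and the downloaded volume below $v$. For each slot and age, it also gives the number of stored items below $v$, capped at $N$.
- The *outer record* $O$ gives, for each slot, the $N$ largest acceptance probabilities of stored items outside $v$, padded with zeros. These probabilities are the same for all requests below $v$.

Each record has a constant number of entries, and each entry has polynomially many possible values.

Let $\Phi_v(I,O)$ be the largest hit volume of the requests below $v$, over histories with inner record $I$, when the outer record is $O$. It is $-\infty$ if there are no such histories. At a leaf, we compute it by enumerating histories, under either rule. If $v$ has children $v_1$ and $v_2$, then
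$$\Phi_v(I,O)=\max_{I_1\oplus I_2=I}\big\{\Phi_{v_1}(I_1,O\vee I_2)+\Phi_{v_2}(I_2,O\vee I_1)\big\}.$$
Here $\oplus$ adds records and caps the counts at $N$. The record $O\vee I_2$ keeps, in each slot, the $N$ largest numbers among the entries of $O$ and the values $\sigma_vg(a)$ of the items counted in $I_2$.

The recursion is exact, because an item below one child and a request below the other have lowest common ancestor $v$. At the root, set $O$ to zero and choose the best inner record that respects $S$ and $L$. This record also determines $D$. ∎

### 5.3 Algorithm Summary

The algorithm chooses a constant $A\ge1$ and puts $B=\lceil A/\varepsilon\rceil$. For each of the $B$ offsets, it solves every block by Lemma 6. It returns the best of the resulting schedules.

**Theorem 3.** *Let $N$ be fixed and let sizes be given in unary.*

*(a) If $g$ is summable, COPRA-TREE($g$) has a deterministic PTAS.*

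*(b) If $g(a)\to0$ and $c_s>c_b>0$ are fixed, minimizing the total cost (2) has a deterministic PTAS.*

*Proof.* For (a), choose $A$ with $N\sum_{a>A}g(a)\le\varepsilon$. Apply the two operations of Section 5.1 to an optimal schedule. The result has hit volume at least $(1-2\varepsilon)U^*$, and it is among the schedules over which the algorithm optimizes.

For (b), choose $A$ with $Ng(A)\le\varepsilon$, and maximize $U-D$ in each block. The same operations, applied to a schedule of minimum cost, lower $U$ by at most $2\varepsilon H$ and do not raise $D$. Every schedule costs at least $c_bH$. The ratio is therefore at most $1+2\varepsilon(c_s/c_b-1)$.

Replacing $g(0),\dots,g(A)$ by rationals with relative error $\varepsilon$ changes each hit probability by a factor within $1\pm\varepsilon$. Rescaling $\varepsilon$ completes both parts. ∎

**Corollary 1.** *Assume P ≠ NP. Let $g(a)=(1+a)^{-\gamma}$, and consider unit sizes, $N=1$, and unlimited storage, with lists as defined in Section 3.2. The supremum of the ratios achievable in polynomial time for COPRA-TREE($g$) is $1-1/e$ for $0<\gamma<1$, and is $1$ for $\gamma>1$.*

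*Proof.* By Theorems 1 and 3, it remains to approach $1-1/e$ for $\gamma<1$. As a function of the set of downloads, $U$ is a nonnegative sum of maxima, so it is monotone and submodular. The backhaul constraints form a partition matroid. A monotone submodular function can be maximized over a matroid within $1-1/e-\varepsilon$ in polynomial time [18], and this can be done deterministically [19]. The argument does not use the tree. ∎

## 6 Conclusions

We have studied when nested categories make joint caching and recommendation easier over time. With summable decay, old copies contribute little, and the problem reduces to short blocks that DP solves exactly. With slow decay, unit sizes, one recommendation, and unlimited storage, nested categories allow no better ratio for the hit volume than arbitrary catalogues do. For power laws, the change occurs at exponent one.

We have not determined the approximability at $\gamma=1$, or the threshold for slow decay with $N\ge2$. The exponent in the running time of the PTAS grows with $N$ and $1/\varepsilon$, so a practical scheme also remains to be found.
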